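# Adaptive Row Selection for Generalized Turbo Signal Recovery: First-Order Rate–Distortion Optimality for Very Sparse Signals and Haar Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized turbo signal recovery (GTurbo-SR) algorithm predicts the output of every row of a unitary matrix, including the rows that have not been measured. We use these predictions to choose the next rows to measure, and we prove the state evolution of the resulting algorithm for Haar-distributed matrices. For one-bit measurements of a unit-power complex Bernoulli–Gaussian signal with sparsity rate $\rho$, the algorithm reaches mean-square error $D$ with $(1+o(1))\rho\log_2\frac1{\rho D}$ bits per signal entry. This is the rate–distortion bound to first order. The dimension tends to infinity first, and then $\rho,D\to0$ with noise variance $o(D)$. We require $D\gg\rho\ln(1/\rho)$ when whole rows are measured, and $D\gg(\rho\ln(1/\rho))^2$ when real and imaginary parts may be measured separately. Any selection fixed in advance needs at least $2\rho/(e\sqrt D)$ bits per entry.

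## I. Introduction

Compressed sensing recovers a sparse signal from few measurements, and in practice these measurements are quantized. For matrices formed from rows of a unitary matrix, Ma *et al.* [1] introduced a turbo recovery algorithm. Liu *et al.* [2] extended it to quantized measurements as the GTurbo-SR algorithm and derived its state evolution (SE). In both works the rows are drawn at random before recovery starts. With one-bit quantization, any such fixed choice is expensive: the error can decay only polynomially in the number of measurements [3].

The formulation in [2] keeps the whole unitary matrix and treats the missing rows as erased. Each iteration therefore produces a prediction for every missing row. For linear measurements in Gaussian noise, the value of this prediction does not affect how informative the row is; see [4] for limits on adaptive selection of Fourier rows. With a quantizer it does, since a row predicted to lie near a threshold is worth more than one predicted to lie far from it. We ask how few measurements suffice if the turbo iteration chooses its own rows.

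Adaptivity is known to help in related models. Kamilov *et al.* [5] adapt the thresholds using message passing. Baraniuk *et al.* [6] prove that, with adaptive thresholds, $O(K\log(N/K)\log(1/D))$ bits suffice for all $K$-sparse signals of length $N$. Selecting uncertain examples is classical in active learning [7], and $K\,\mathrm{polylog}(N,1/D)$ labels suffice to learn sparse halfspaces efficiently [8]. Closest to our procedure, Cui *et al.* [9] select examples by message passing for a perceptron with i.i.d. inputs, and compare simulations with replica bounds. These works do not prove a sharp leading constant.

This study determines that constant for the average error under a Bernoulli–Gaussian (BG) prior. The threshold stays at zero, and only the $N$ rows of one Haar unitary matrix are available. In the sparse, low-noise regime (2) below, with $K=\rho N$, the GTurbo-SR algorithm with row selection needs
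$$(1+o(1))\left[K\log_2(N/K)+K\log_2(1/D)\right]$$
bits. No encoder of any kind improves this to first order. We borrow the idea of querying at the posterior median from [10], and that of matching transfer curves from [11]. The new difficulty is that a measured sign keeps supplying information in all later iterations. Matching the curves therefore leads to an integral equation, and we prove that its solution is nonnegative.

*Notations*—The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $\zeta$ is a standard real Gaussian variable. The proper complex Gaussian law is $\mathcal N_{\mathbb C}$. Subscripts $c\in\{\mathrm R,\mathrm I\}$ denote real and imaginary parts. We write $f\gg g$ for $f/g\to\infty$. Information is measured in nats.

## II. Problem Formulation

Let $\mathbf F\in\mathbb C^{N\times N}$ be Haar unitary, and let
$$\mathbf z=\mathbf F\mathbf x,\qquad \tilde y_{n,c}=\mathsf Q(z_{n,c}+\mathsf n_{n,c}).\tag{1}$$
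The entries of $\mathbf x$ are i.i.d. copies of a variable $X$ with zero mean and unit variance. The noise entries are i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2)$, with $\sigma^2\ge0$. The matrix, signal and noise are independent.

The quantizer $\mathsf Q$ has finitely many interval cells $(\tilde y^{\rm low},\tilde y^{\rm up}]$, and at least two. As in [2], put
$$\Psi(\tilde y;p,s^2)=\Phi\Big(\frac{\tilde y^{\rm up}-p}{s}\Big)-\Phi\Big(\frac{\tilde y^{\rm low}-p}{s}\Big),\qquad \Psi'=\partial_p\Psi .$$

We call the pair $(n,c)$ a *branch*. A scheme knows $\mathbf F$ and reads branches sequentially, with each choice allowed to depend on earlier readings. In *row mode*, the two branches of a row must be read together. In *branch mode*, they may be read separately. A rate $b$ *attains* $D$ if some schemes reading at most $bN$ branches satisfy
$$\limsup_{N\to\infty}\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2/N\le D .$$

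Sections III and IV treat this general model. From Section V on, $\mathsf Q=\operatorname{sign}$ and
$$X\sim(1-\rho)\delta_0+\rho\,\mathcal N_{\mathbb C}(0,1/\rho).$$
Each reading is then one bit. We denote by $b^*(\rho,D)$ the infimum of the rates that attain $D$ in the given mode. With $L=\ln(1/\rho)$, we study the regime
$$\rho\to0,\quad D\to0,\quad \sigma^2=o(D),\quad
\begin{cases}D\gg\rho L&\text{in row mode},\\ D\gg(\rho L)^2&\text{in branch mode}.\end{cases}\tag{2}$$
The limit $N\to\infty$ is always taken first.

## III. Generalized Turbo Signal Recovery with Row Selection

Give each row an independent uniform label $\xi_n\in[0,1]$. A *selection rule* is a sequence of maps
$$\mathsf s_t(p^0,\dots,p^t,\xi)\in\{0,1\}^2$$
that is nondecreasing in $t$. Applied to the predictions for a row, it specifies which branches of that row have been read by iteration $t$. For $W\sim\mathcal N_{\mathbb C}(0,1/\eta)$ independent of $X$, define
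$$\mathsf d_\eta(r)=\mathbb E[X\mid X+W=r],\qquad \mathsf{mmse}(\eta)=\mathbb E|X-\mathsf d_\eta(X+W)|^2 .$$

**Algorithm 1.** Start with $\mathbf p^0=\mathbf 0$ and $v_0=1$. For $t=0,1,\dots$:

1. Read the branches newly selected by $\mathsf s_t(p_n^0,\dots,p_n^t,\xi_n)$.
2. On unread branches, set $\hat z^t_{n,c}=p^t_{n,c}$. On all branches read so far, set
$$\hat z^t_{n,c}=p^t_{n,c}+\frac{v_t}2\,\frac{\Psi'}{\Psi}\Big(\tilde y_{n,c};p^t_{n,c},\frac{v_t+\sigma^2}2\Big).$$
3. Set $\mathbf r^{t+1}=\mathbf F^H(\hat{\mathbf z}^t/\mu_t-\mathbf p^t/v_t)/\eta_{t+1}$.
4. Set $\hat{\mathbf x}^{t+1}=\mathsf d_{\eta_{t+1}}(\mathbf r^{t+1})$ entrywise.
5. Set $\mathbf p^{t+1}=v_{t+1}\mathbf F(\hat{\mathbf x}^{t+1}/m_{t+1}-\eta_{t+1}\mathbf r^{t+1})$.

Steps 2–5 are the GTurbo-SR updates, except that we use precomputed variances in place of empirical averages. To define them, let $\mathcal B$ be a proper complex Brownian motion with $\mathbb E|\mathcal B(s)|^2=s$, and let $\Xi$ be an independent label. Put
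$$P_t=\mathcal B(1-v_t),\qquad S_t=\mathsf s_t(P_0,\dots,P_t,\Xi),$$
$$\iota_v(p)=\frac v2\sum_{\tilde y}\frac{(\Psi')^2}{\Psi}\Big(\tilde y;p,\frac{v+\sigma^2}2\Big).$$
If a branch has prior $\mathcal N(p,v/2)$, step 2 computes its posterior mean, and $\iota_v(p)\in(0,1)$ is the expected fraction of its variance removed. The recursion is
$$J_t=\frac12\sum_c\mathbb E\big[S_{t,c}\,\iota_{v_t}(P_{t,c})\big],\qquad \mu_t=v_t(1-J_t),\qquad \eta_{t+1}=\frac1{\mu_t}-\frac1{v_t},\tag{3}$$
$$m_{t+1}=\mathsf{mmse}(\eta_{t+1}),\qquad \frac1{v_{t+1}}=\frac1{m_{t+1}}-\eta_{t+1}.\tag{4}$$
Since $0<\mathsf{mmse}(\eta)\le1/(1+\eta)$, we have $0<m_{t+1}<v_{t+1}\le1$ whenever $J_t>0$.

If a fraction $\alpha$ of the rows is fixed at random in advance, (3)–(4) reduce to the recursion of [2], with $\vartheta^t=J_t/(\alpha v_t)$. (The formula displayed for $\vartheta^t$ in [2] needs a factor $1/2$, as the unquantized limit shows.)

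## IV. State Evolution

We make three assumptions in this section.

- **(A1)** Each $\mathsf d_\eta$ has at most linear growth. This holds for BG priors and finite constellations.
- **(A2)** Each $\mathsf s_t$ is almost surely continuous at $(P_0,\dots,P_t,\Xi)$, and $J_0>0$.
- **(A3)** The recursion gives $v_0>v_1>\dots>v_T$, for a fixed $T$.

We use the conditioning method of [12], [13]. The nested covariances that appear below are known for fixed measurements [14]. The point is that they persist under selection.

Write $\Rightarrow$ for convergence in probability, in the 2-Wasserstein distance, of the joint empirical law of the entries of several vectors. This convergence implies convergence of normalized inner products. It is preserved by perturbations of norm $o_P(\sqrt N)$. It is also preserved by entrywise maps that have at most linear growth and are almost surely continuous under the limiting law.

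All entrywise maps in Algorithm 1 are of this kind. In particular, the map in step 2 has derivative in $[0,1]$ with respect to $p$, because $-s^{-2}\le(\ln\Psi)''\le0$.

Suppose that finitely many relations $\mathbf b_i=\mathbf F\mathbf a_i$ have been revealed by successive multiplications with $\mathbf F$ or $\mathbf F^H$. Conditionally on these and on $(\mathbf x,\mathsf n,\boldsymbol\xi)$, the matrix is Haar on the orthogonal complements. For a vector $\mathbf a$ determined by this information, write $\mathbf a=\sum_i\beta_i\mathbf a_i+\mathbf a^\perp$, with $\mathbf a^\perp$ orthogonal to every $\mathbf a_i$. Then
$$\mathbf F\mathbf a=\sum_i\beta_i\mathbf b_i+\frac{\|\mathbf a^\perp\|}{\sqrt N}\,\boldsymbol\omega+o_P(\sqrt N),\tag{5}$$
where $\boldsymbol\omega$ is a fresh standard complex Gaussian vector. The coefficients converge when the inner products converge and the limiting Gram matrix is nonsingular. The same statement holds for $\mathbf F^H$.

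Define the error vectors
$$\mathbf e^t=\mathbf x-\mathbf F^H\mathbf p^t,\quad \mathbf g^t=\mathbf F\mathbf e^t,\qquad \mathbf w^t=\mathbf r^t-\mathbf x,\quad \mathbf u^t=\mathbf F\mathbf w^t .$$
The vector $\mathbf u^{t+1}$ is an entrywise function of $(\mathbf g^0,\dots,\mathbf g^t,\mathsf n,\boldsymbol\xi)$. The vector $\mathbf e^{t+1}$ is an entrywise function of $(\mathbf x,\mathbf w^{t+1})$. Capital letters denote limits.

We prove by induction on $t$ that
$$(\mathbf g^0,\dots,\mathbf g^t,\mathsf n,\boldsymbol\xi)\Rightarrow(G_0,\dots,G_t,\mathsf n,\Xi),\qquad(\mathbf x,\mathbf w^1,\dots,\mathbf w^t)\Rightarrow(X,W_1,\dots,W_t).$$
Here the $G_i$ and the $W_j$ are centered proper Gaussian families, independent of $(\mathsf n,\Xi)$ and of $X$, respectively. Their moments satisfy
$$\mathbb E[G_i\bar G_j]=v_{\max(i,j)},\qquad \mathbb E[W_i\bar W_j]=\frac1{\eta_{\max(i,j)}},\qquad \mathbb E[G_i\bar U_j]=\mathbb E[E_i\bar W_j]=0.\tag{6}$$
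The last two expectations are always equal, by unitarity. The case $t=0$ follows from (5) with $\mathbf a=\mathbf x$.

*Output step.* Put $Z=G_0$ and $P_i=Z-G_i$. By (6), the $P_i$ have the Brownian law used in (3). Given $(P_0,\dots,P_t,\Xi)$, the variable $Z$ is $\mathcal N_{\mathbb C}(P_t,v_t)$, and the selection is determined.

Let $\mathcal F_t$ be generated by these variables and by the readings made so far. Then $\hat Z_t=\mathbb E[Z\mid\mathcal F_t]$, its mean-square error is $\mu_t$, and
$$\eta_{t+1}U_{t+1}=\frac{G_t}{v_t}-\frac{Z-\hat Z_t}{\mu_t}.\tag{7}$$

For $i\le t$, the variable $Z-G_i$ is $\mathcal F_t$-measurable. Hence $\mathbb E[(Z-\hat Z_t)\bar G_i]=\mu_t$, and (7) gives $\mathbb E[U_{t+1}\bar G_i]=0$.

For $j\le t+1$, the variable $Z+U_j$ is $\mathcal F_t$-measurable, because no reading is discarded. Hence $\mathbb E[(Z-\hat Z_t)\bar U_j]=-\mu_t$, and (7) gives $\mathbb E[U_{t+1}\bar U_j]=1/\eta_{t+1}$.

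For $t\ge1$, positivity of this covariance forces $\eta_{t+1}\ge\eta_t$, and (A3) excludes equality. The Gram matrices in (6) are therefore nonsingular. Applying (5) to $\mathbf F^H\mathbf u^{t+1}$ shows that $W_{t+1}$ is $(\eta_t/\eta_{t+1})W_t$ plus a fresh Gaussian, with the required covariances. For $t=0$ the first term is absent.

*Input step.* By (6), each $W_j-W_{t+1}$ is independent of $(X,W_{t+1})$. Thus $\hat X_{t+1}$ is the posterior mean of $X$ given all of $X+W_1,\dots,X+W_{t+1}$. Moreover,
$$\frac{E_{t+1}}{v_{t+1}}=\frac{X-\hat X_{t+1}}{m_{t+1}}+\eta_{t+1}W_{t+1}.\tag{8}$$

Both $X+W_j$ and $X-E_i$ are functions of these observations. Therefore, for $i,j\le t+1$,
$$\mathbb E[(X-\hat X_{t+1})\bar W_j]=-m_{t+1},\qquad \mathbb E[(X-\hat X_{t+1})\bar E_i]=m_{t+1}.$$
Equation (8) gives first $\mathbb E[E_{t+1}\bar W_j]=0$ and then $\mathbb E[E_{t+1}\bar E_i]=v_{t+1}$. By (5), $G_{t+1}$ is $(v_{t+1}/v_t)G_t$ plus a fresh Gaussian, with the required covariances. This completes the induction and proves the following.

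**Proposition 1.** *Under (A1)–(A3), as $N\to\infty$, Algorithm 1 satisfies $\|\mathbf x-\hat{\mathbf x}^t\|^2/N\to m_t$ in probability for $1\le t\le T$. For $t<T$, the fraction of branches read by iteration $t$ converges in probability to $\frac12\sum_c\mathbb E S_{t,c}$.*

## V. Reading Schedule for One-Bit Measurements

We now take $\mathsf Q=\operatorname{sign}$ and the BG prior.

### A. Information supplied by one sign

For this quantizer,
$$\iota_v(p)=\frac v{v+\sigma^2}\,h\Big(p\sqrt{\frac2{v+\sigma^2}}\Big),\qquad h(u)=\frac{\phi(u)^2}{\Phi(u)\Phi(-u)} .$$
Suppose that a noiseless branch is read at variance $u$, when its prediction is zero. At a later variance $v$, its expected contribution is $k(v/u)$, where
$$k(w)=\mathbb E\,h\big(\zeta\sqrt{(1-w)/w}\big),\qquad 0<w\le1 .$$

Write $h(u)=\frac2\pi e^{-u^2/2}\chi(u)$. Then
$$\frac1{\chi(u)}=4e^{u^2/2}\Phi(u)\Phi(-u)=\frac4\pi\int_0^1\frac{e^{-u^2s^2/2}}{1+s^2}\,ds .$$
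This classical identity is checked by multiplying by $e^{-u^2/2}$, differentiating, and comparing at $u=0$.

It shows that $\chi'(u)/(u\chi(u))$ is the mean of $s^2$ under the density proportional to the integrand. This mean decreases with $|u|$, starting from $\lambda=4/\pi-1$. Consequently,
$$0\le u\chi'(u)\le\lambda u^2\chi(u)\le\lambda u^2e^{\lambda u^2/2}.\tag{9}$$

Completing the square gives
$$\mathbb E\,h\Big(\frac{p+\sqrt{1-w}\,\zeta}{\sqrt w}\Big)=\frac2\pi\sqrt w\,e^{-p^2/2}\,\mathbb E\,\chi\big(\sqrt w\,p+\sqrt{1-w}\,\zeta\big)\ \ge\ e^{-p^2/2}k(w).\tag{10}$$
The inequality holds because $\chi$ is even and increases with $|u|$.

At $p=0$, we obtain $k(w)=\frac2\pi\sqrt w\,\kappa(w)$, where $\kappa(w)=\mathbb E\chi(\sqrt{1-w}\,\zeta)$ and $\kappa(1)=1$. With $s=\sqrt{1-w}$, (9) yields
$$0\le-\kappa'(w)=\frac{\mathbb E[\zeta\chi'(s\zeta)]}{2s}\le\frac\lambda2(1-\lambda)^{-3/2}<0.221.\tag{11}$$
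It follows that $k$ is increasing and that $\frac2\pi\sqrt w\le k(w)\le\sqrt w$.

We also need the area under $k$. For a real Brownian motion $B_s$, the martingale $M_s=\Phi(B_s/\sqrt{1-s})$ starts at $1/2$ and ends in $\{0,1\}$. Its quadratic variation has rate $\phi(B_s/\sqrt{1-s})^2/(1-s)$. Apply Itô's formula to the binary entropy of $M_s$, whose second derivative is $-1/(M(1-M))$. The result is
$$\int_0^1k(w)\,\frac{dw}w=2\ln2.\tag{12}$$

### B. Information required by the prior

Let $\Gamma_j(\theta)=\sum_{i\ge j}e^{-\theta}\theta^i/i!$. For a unit exponential variable $Y$,
$$\mathbb E[Y;Y\le\theta]=\Gamma_2(\theta)=1-(1+\theta)e^{-\theta}.$$
Put $\ell=L+2\ln L$ and $\delta=(1+\ell)/L^2$, so that $\ell\sim L$ and $\delta\to0$.

Write $\eta=\rho\gamma$ and $R=X+W$. Consider the estimator
$$\frac\gamma{1+\gamma}R\,\mathbf 1\{\eta|R|^2>\ell\}.$$
On an active entry, $\eta|R|^2$ is distributed as $(1+\gamma)Y$. Also, $X-\frac\gamma{1+\gamma}R$ is independent of $R$ and has variance $1/(\rho(1+\gamma))$. Active entries thus contribute
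$$\frac1{1+\gamma}+\frac\gamma{1+\gamma}\Gamma_2\Big(\frac\ell{1+\gamma}\Big)$$
to the error. Inactive entries contribute at most $(1+\ell)e^{-\ell}/\eta=\delta/\gamma$. Hence
$$\mathsf{mmse}(\rho\gamma)\le\Gamma_2(\ell/\gamma)+\frac{1+\delta}\gamma\qquad\text{for all }\gamma>0.\tag{13}$$

Let $\theta(v)$ be the inverse of $\Gamma_2$, with $1/\theta(1)=0$. The two terms in (13) suggest supplying $J\approx\rho\ell v/\theta(v)+\rho$ at variance $v$. The first part locates the nonzero entries, and the second refines their values.

### C. Matching the two curves

We seek a reading density $f\ge0$ that supplies exactly $v/\theta(v)$ at every $v$. Substituting $f(u)=\frac\pi2\sqrt u\,g(u)$ turns this requirement into
$$\int_v^1\kappa(v/u)\,g(u)\,du=H(v),\qquad H(v)=\frac{\sqrt v}{\theta(v)} .$$
Since $H(1)=0$, it suffices to solve $g+\mathcal Kg=q$, where
$$q=-H',\qquad(\mathcal Kg)(v)=\int_v^1\frac{-\kappa'(v/u)}u\,g(u)\,du .$$
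By (11), $\mathcal K$ preserves nonnegativity.

From $dv/d\theta=\theta e^{-\theta}$, we obtain $v\le\theta^2/2$ and $-dH/d\theta=\Gamma_3/(\theta^2\sqrt v)$. Therefore
$$q(v)=\frac{e^\theta\,\Gamma_3(\theta)}{\theta^3\sqrt v}\ge\frac1{6\sqrt v}\ge\frac1{3\sqrt2\,\theta}.\tag{14}$$

The ratio of $\Gamma_j$ to its first term is $\sum_{i\ge0}\theta^i j!/(j+i)!$, which decreases in $j$. Hence $\Gamma_{j+1}/\Gamma_j$ decreases in $j$. Since $\Gamma_0=1$, this gives $\Gamma_3\le\Gamma_2^2/\Gamma_1\le\Gamma_2^{3/2}$. Thus
$$\int_v^1q(u)\frac{du}u=\int_{\theta(v)}^\infty\frac{\Gamma_3(s)}{\Gamma_2(s)^{3/2}}\frac{ds}{s^2}\le\frac1{\theta(v)}.\tag{15}$$

Combining (11), (14) and (15), we find
$$\mathcal Kq\le0.221\cdot3\sqrt2\,q<0.94\,q .$$
The series
$$g=\sum_{j\ge0}(-\mathcal K)^jq=\sum_{j\ge0}\mathcal K^{2j}(q-\mathcal Kq)$$
therefore converges, solves the equation, and satisfies $0\le g\le q$.

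Finally, integrate the identity $\int_v^1k(v/u)f(u)\,du=v/\theta(v)$ against $dv/v$. By (12),
$$2\ln2\int_0^1f(u)\,du=\int_0^1\frac{dv}{\theta(v)}=\int_0^\infty e^{-\theta}\,d\theta=1 .$$

**Proposition 2.** *There is a function $f\ge0$ on $(0,1)$ such that*
$$\int_v^1k(v/u)f(u)\,du=\frac v{\theta(v)}\quad(0<v\le1),\qquad\int_0^1f(u)\,du=\frac1{2\ln2}.$$

### D. Performance of the schedule

Assume (2) and fix $\varepsilon\in(0,1]$. Define a measure on $(0,1]$ by
$$\nu(du)=\rho\Big[\varepsilon\ell\,\delta_{\{1\}}(du)+(1+\varepsilon)\Big(\ell f(u)+\frac1{2u\ln2}\Big)du\Big],$$
where $\delta_{\{1\}}$ is the unit mass at $1$. Put $a(v)=\nu([v,1])$. For small $\rho$, Proposition 2 gives
$$2a(D)<(1+3\varepsilon)\,\rho\log_2\frac1{\rho D},\qquad a(D)=O(\rho L).\tag{16}$$

The selection rule is as follows.

- At $t=0$, read the rows with $\xi_n<a(1)$.
- At $t\ge1$, read the unread rows with $|p_n^t|<\tau_t$ in row mode, or the unread branches with $|p^t_{n,c}|<\tau_t$ in branch mode. Choose $\tau_t$ so that $\mathbb ES_{t,c}=a(v_t)$.
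- Stop before reading at the first $T$ with $v_T\le D$, and output $\hat{\mathbf x}^T$.

Suppose inductively that $v_0>\dots>v_t>D$. For $j\ge1$, the variable $P_j$ has a density, so $\tau_j$ exists and (A2) holds.

Every prediction inside the window has been read by iteration $j$, so the window has probability at most $a(D)$. Since $P_j$ is Gaussian with variance at most one, we obtain $\tau_j^2=O(\rho L)$ in row mode and $\tau_j=O(\rho L)$ in branch mode. In both modes, (2) gives $\tau_j^2/D\to0$ uniformly in $j$. We set $\tau_0=0$.

Consider a branch first read at iteration $j\le t$. The later Brownian increment is independent of that decision. Apply (10) with
$$w=\frac{v_t+\sigma^2}{v_j+\sigma^2}\ge\frac{v_t}{v_j},\qquad p=P_{j,c}\sqrt{\frac2{v_j+\sigma^2}} .$$
The expected contribution of the branch at iteration $t$ is then at least
$$\frac{v_t}{v_t+\sigma^2}\,e^{-\tau_j^2/D}\,k(v_t/v_j)=(1-o(1))\,k(v_t/v_j).$$

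The fraction first read at iteration $j\ge1$ is $\nu([v_j,v_{j-1}))$, and at $j=0$ it is $\nu(\{1\})$. Write $v=v_t$. Because $k$ is increasing,
$$J_t\ge(1-o(1))\int_{[v,1]}k(v/u)\,\nu(du),\tag{17}$$
uniformly in $t$. Also, $J_t\le a(D)=o(1)$.

By Proposition 2, (12), and the bounds on $k$, the integral in (17) is at least
$$\rho\Big[\frac2\pi\varepsilon\ell\sqrt v+(1+\varepsilon)\Big(\frac{\ell v}{\theta(v)}+1-2\sqrt v\Big)\Big].$$
Since $\ell\to\infty$, the first term absorbs the negative one. Now $\eta_{t+1}\ge J_t/v$, so for all sufficiently small $\rho$,
$$\gamma:=\frac{\eta_{t+1}}\rho\ge\frac{\varepsilon\ell}2+\Big(1+\frac\varepsilon2\Big)\Big(\frac\ell{\theta(v)}+\frac{1+\delta}v\Big).\tag{18}$$

We distinguish two cases.

*Case $v\le\Gamma_2(1)$.* Here $\ell/\gamma\le\theta(v)\le1$. The function $\Gamma_2$ is convex on $[0,1]$ and vanishes at zero, so $\Gamma_2(\ell/\gamma)\le v\ell/(\gamma\theta(v))$. Then (13) and (18) give
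$$m_{t+1}\le\frac v\gamma\Big(\frac\ell{\theta(v)}+\frac{1+\delta}v\Big)\le\frac v{1+\varepsilon/2}.$$

*Case $v>\Gamma_2(1)$.* Here (13) and (18) give
$$\frac{m_{t+1}}v\le\frac1v\,\Gamma_2\Big(\frac1{1/\theta(v)+\varepsilon/2}\Big)+O\Big(\frac1{\varepsilon\ell}\Big).$$
The first term is continuous and strictly less than one on the compact interval $[\Gamma_2(1),1]$.

In both cases, $m_{t+1}\le(1-2\varepsilon_1)v_t$ for small $\rho$, where $\varepsilon_1>0$ depends only on $\varepsilon$. By (3)–(4),
$$\frac{v_t}{v_{t+1}}=\frac{v_t}{m_{t+1}}-\frac{J_t}{1-J_t}\ge\frac1{1-\varepsilon_1}.$$
This continues the induction and verifies (A3). The algorithm stops after $T\le\lceil\varepsilon_1^{-1}\ln(1/D)\rceil$ iterations, with $m_T<v_T\le D$.

Proposition 1 now gives the error and the number of readings in probability. To obtain a hard budget and an expected error, abort if the budget in (16) is exceeded, and project the output onto the ball of radius $2\sqrt N$. With probability tending to one, no abort occurs and the projection does not increase the error. The resulting normalized errors are uniformly integrable. We have proved the following.

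**Proposition 3.** *For the BG prior, the sign quantizer and a Haar matrix, assume (2) and fix $\varepsilon\in(0,1]$. For all sufficiently small $\rho$, Algorithm 1 with the above schedule attains $D$ at rate $(1+3\varepsilon)\rho\log_2\frac1{\rho D}$. It uses $O_\varepsilon(\log(1/D))$ iterations.*

## VI. Lower Bounds

The bounds in this section use standard ideas; see [15] for sparse rate–distortion functions and [3] for cell counting. We include proofs to fix the constants. They hold for every matrix independent of $\mathbf x$ and every noise variance.

Any scheme that acquires at most $bN$ bits satisfies $I(\mathbf x;\hat{\mathbf x})\le bN\ln2$. Hence $b\ln2\ge R(D)$, where $R$ is the rate–distortion function of $X$.

Let $V=\mathbf 1\{X\ne0\}$, and suppose that $\mathbb E|X-\hat X|^2\le D\le1/25$. Then
$$I(X;\hat X)=I(V;\hat X)+I(X;\hat X\mid V).$$
Given $V=1$, the source is Gaussian with variance $1/\rho$, and the distortion is at most $D/\rho$. The second term is therefore at least $\rho\ln(1/D)$.

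For the first term, let $A=\{|\hat X|^2>\sqrt D/\rho\}$. Markov's inequality gives
$$\Pr\big(|X-\hat X|^2\ge\sqrt D/\rho\big)\le\rho\sqrt D .$$
It follows that $\Pr(A)\le2\rho$. Since $\Pr(|X|^2\le4\sqrt D/\rho\mid V=1)\le4\sqrt D$, it also follows that $\Pr(A\mid V=1)\ge1-5\sqrt D$.

By data processing, $I(V;\hat X)$ is at least $\rho$ times the binary divergence of $\Pr(A\mid V=1)$ from $\Pr(A)$. Thus
$$R(D)\ge\rho\Big[(1-5\sqrt D)\ln\frac1{2\rho}-\ln2+\ln\frac1D\Big].\tag{19}$$

Next, suppose that $M\le bN$ branches are chosen without seeing any reading. Condition on the matrix, this choice, the noise and the support of $\mathbf x$. If the support has size $K$, the readings identify a cell of an arrangement of at most $M$ affine hyperplanes in $\mathbb R^{2K}$. For every $s\in(0,1]$, the number of cells is at most
$$\sum_{j\le2K}\binom Mj\le e^{Ms}s^{-2K}.$$
The conditional entropy of the readings is therefore at most $N[bs+2\rho\ln(1/s)]$.

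The Gaussian rate–distortion bound, conditional on the support, requires at least $N\rho\ln(1/D)$ nats. For $D\le e^{-2}$, the choice $s=e\sqrt D$ gives
$$b\ge\frac{2\rho}{e\sqrt D}.\tag{20}$$
An adaptive scheme can be simulated from all $2N$ signs. Setting $b=2$ in (20) thus shows that no scheme attains $D<\rho^2/e^2$.

Combining (19) and (20) with Proposition 3 gives the main result.

**Proposition 4.** *For the BG prior, the sign quantizer and a Haar matrix, in either mode of regime (2),*
$$b^*(\rho,D)=(1+o(1))\,\rho\log_2\frac1{\rho D}=(1+o(1))\,\frac{R(D)}{\ln2}.$$
*Algorithm 1 approaches this rate to within a factor $1+\varepsilon$, for every fixed $\varepsilon>0$. For $D\le e^{-2}$, every selection fixed in advance requires $b\ge2\rho/(e\sqrt D)$. No scheme attains $D<\rho^2/e^2$.*

## VII. Examples

Let $D=\rho^\beta$ and $\sigma^2=o(D)$, with $\rho\to0$. Proposition 4 gives the following numbers of bits per nonzero entry.

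| Scheme | Range | Bits per nonzero entry |
|---|---|---|
| Any fixed selection, any decoder | $0<\beta<2$ | at least $(2/e)\,\rho^{-\beta/2}$ |
| Algorithm 1, row mode | $0<\beta<1$ | $(1+\beta+o(1))\log_2(1/\rho)$ |
| Algorithm 1, branch mode | $0<\beta<2$ | $(1+\beta+o(1))\log_2(1/\rho)$ |
| Any encoder and decoder | $\beta>0$ | at least $(1+\beta-o(1))\log_2(1/\rho)$ |

For $\beta>2$, even reading every sign is insufficient. Branch mode therefore covers every attainable exponent, apart from possibly the endpoint $\beta=2$. These entries are asymptotic statements, not simulation results.

## VIII. Conclusion

The predictions that GTurbo-SR forms for unmeasured rows can select the measurements without invalidating its scalar state evolution. For Haar matrices, one-bit measurements and BG signals in regime (2), this selection attains the rate–distortion bound to first order.

Our proof of Proposition 1 uses Haar invariance, and we have not proved it for the discrete Fourier transform. Section V uses only the recursion, so the achievability result extends to any unitary ensemble for which Proposition 1 holds. The optimal rate at fixed $\rho$, and in row mode when $D=O(\rho L)$, remains undetermined.

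## References

[1] J. Ma, X. Yuan, and L. Ping, "Turbo compressed sensing with partial DFT sensing matrix," *IEEE Signal Process. Lett.*, 2015.

[2] T. Liu, C.-K. Wen, S. Jin, and X. You, "Generalized turbo signal recovery for nonlinear measurements and orthogonal sensing matrices," arXiv:1512.04833.

[3] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[4] M. Davenport, A. Massimino, D. Needell, and T. Woolf, "Constrained adaptive sensing," arXiv:1506.05889.

[5] U. Kamilov, A. Bourquard, A. Amini, and M. Unser, "One-bit measurements with adaptive thresholds," *IEEE Signal Process. Lett.*, 2012.

[6] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, 2017.

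[7] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby, "Selective sampling using the query by committee algorithm," *Machine Learning*, 1997.

[8] C. Zhang, "Efficient active learning of sparse halfspaces," *Proc. COLT*, 2018.

[9] H. Cui, L. Saglietti, and L. Zdeborová, "Large deviations for the perceptron model and consequences for active learning," *Proc. MSML*, 2020.

[10] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.

[11] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[12] S. Rangan, P. Schniter, and A. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[13] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, 2020.

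[14] K. Takeuchi, "On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy," *IEEE Trans. Inf. Theory*, 2022.

[15] C. Weidmann and M. Vetterli, "Rate distortion behavior of sparse sources," *IEEE Trans. Inf. Theory*, 2012.
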